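# Markov chain Monte Carlo beyond Gaussian: Accelerating kinetic Langevin Monte Carlo with dither

Claude

*Autonomous unpublished manuscript*

***Abstract*— Langevin Monte Carlo (LMC) and kinetic Langevin Monte Carlo (KLMC) are linear systems in feedback with a gradient. For Gaussian targets, Yuan, Fan, Wang, Tao and Chen showed that both reach accuracy $\epsilon$ in $\widetilde O(\kappa\sqrt d/\epsilon)$ steps. We remove the Gaussian assumption and lower the bound to $\widetilde O(\kappa+\sqrt\kappa\,d^{1/4}/\sqrt\epsilon)$, using a KLMC recursion that evaluates the gradient at a randomly perturbed midpoint. The recursion has constant coefficients, uses one gradient per step, and has no accept–reject test. The bound holds in relative entropy, for the last iterate, from a cold start, and for every smooth strongly convex potential, with no condition on third derivatives. We also show that no tuning of the recursion improves either term of this rate by more than logarithmic factors.**

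***Index Terms*— Linear systems, Lyapunov methods, Sampling.**

## I. Introduction

Many problems in inference and filtering require samples from a density $\nu\propto\exp(-f)$ on $\mathbb R^d$ when only $\nabla f$ is available. The simplest Markov chain methods for this task, LMC and KLMC [2], are time-invariant linear systems driven by Gaussian noise and by one gradient per step. When $\nu$ is Gaussian the closed loop is linear. Yuan et al. [1] used this to obtain the complexity $\widetilde O(\kappa\sqrt d/\epsilon)$ for both methods, where $\kappa$ is the condition number [1, Theorems 2 and 4, eq. (35)]. They left general targets and other tunings of KLMC open.

Pedrotti and Whalley [3] have since proved the same bound for LMC on all smooth strongly log-concave targets. A two-gradient midpoint version of KLMC has the dependence $d^{1/4}/\sqrt\epsilon$ [4], but at a high friction that multiplies it by at least $\kappa$. A randomized midpoint scheme reaches $\kappa^{5/6}$, with dimension dependence no better than $d^{1/3}$ [5]. For leapfrog schemes, $\sqrt\kappa$ and $d^{1/4}$ scalings are known on Gaussians [6]. Beyond Gaussians, their low-friction analysis in [7] assumes a Lipschitz Hessian, and [8] shows that the standard splittings cannot have a cold-start rate better than order $1/\kappa$.

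We work under the following assumption.

*Assumption 1:* The potential is $C^2$ and $\alpha\mathbb I\preceq\nabla^2f\preceq\beta\mathbb I$, with minimizer $x^*$. We rescale so that $\beta=1$ and $\alpha=1/\kappa$. The initial position and velocity are independent, with laws $\mathcal N(x_0,\mathbb I)$ and $\mathcal N(v_0,\mathbb I)$ for arbitrary $x_0,v_0$.

**Main Contributions:** We give a time-invariant, one-gradient KLMC recursion with complexity $\widetilde O(\kappa+\sqrt\kappa\,d^{1/4}/\sqrt\epsilon)$ (Theorem 1). When $\kappa\le\sqrt d/\epsilon$, the accelerated Gaussian rate therefore holds for every target in Assumption 1. Both terms are necessary for this rec, whatever its parameters (Theorem 2).

Several ingredients come from earlier work. Smoothing a nonlinearity by input noise is the dither technique of control [9], and Gaussian smoothing was used for sampling in [10], [11], [12]. Time regularity of smoothed gradients along stationary flows is central to [11], [12]; Lemma 4 below is an out-of-equilibrium estimate of that kind. Our modified energy follows ideas from geometric integration [13]. The Brenier test field and stress estimate in Lemma 6 are due to Lu [14], and time averaging is used as in [15].

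**Notation:** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $c,C$ for universal constants. Put $D=d\log(e\kappa)+|x_0-x^*|^2+|v_0|^2$. The symbol $\widetilde O$ hides powers of $\log(2\kappa D/\epsilon)$.

## II. Sampling via dithered Langevin

In this section we state the algorithm and its guarantee, and prove two preliminary estimates.

### A. Dithered kinetic Langevin Monte Carlo

Fix a stepsize $\eta$, a friction $\gamma$ and a dither amplitude $\sigma$, and let $\rho=e^{-\gamma\eta}$. With independent standard Gaussian vectors $\xi_k,\zeta_k$, the algorithm is

$$
\begin{aligned}
G_k&=\nabla f\big(X_k+\tfrac\eta2V_k+\sigma\xi_k\big),\\
X_{k+1}&=X_k+\eta V_k-\tfrac{\eta^2}2G_k,\\
V_{k+1}&=\rho(V_k-\eta G_k)+\sqrt{1-\rho^2}\,\zeta_k .
\end{aligned}\tag{1}
$$

For $\sigma=0$ this is a leapfrog step followed by a friction step. It differs from the Euler discretization analyzed in [1].

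**Theorem 1 (Convergence rate of dithered KLMC for strongly log-concave distributions)** *There is a universal constant $C$ with the following property. Let Assumption 1 hold, let $\eta\le1/2$, and set*

$$m=\lceil2\log_2(1/\eta)\rceil,\qquad\gamma=\sqrt\alpha,\qquad\sigma=3m^{3/2}\eta .$$

*If $m^C\eta\le\sqrt\alpha$, then for all $k\ge0$,*

$$\mathrm{KL}(\mathrm{law}(X_k)\|\nu)\le CD\exp(-\sqrt\alpha\,\eta k/m^C)+m^C\eta^4d.\tag{2}$$

*In particular, for $\epsilon\in(0,1]$, take $\eta$ to be $\min\{\kappa^{-1/2},\epsilon^{1/2}d^{-1/4}\}$ divided by a suitable polylogarithmic factor. Then $\mathrm{KL}(\mathrm{law}(X_k)\|\nu)\le\epsilon^2$ for all $k\ge N$, where*

$$N=\widetilde O\Big(\kappa+\frac{\sqrt\kappa\,d^{1/4}}{\sqrt\epsilon}\Big).\tag{3}$$

The proof is in Section III.

*Remark 1:* Up to logarithms, (3) improves on [1], [3], [4] throughout, and on $\kappa^{5/6}d^{1/3}\epsilon^{-2/3}$ when $\kappa\le d^2/\epsilon^4$. It can also be compared with more elaborate samplers at fixed accuracy.

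- Known cold-start bounds include $\kappa^{2/3}d^{1/3}$ [16], $\kappa d^{1/5}$ [17] and $\kappa^{7/6}d^{1/6}+\sqrt\kappa\,d^{1/4}$ [11]. The bound $\sqrt\kappa\,d^{1/4}$ of [18] needs a warm start.
- For $\sqrt d\le\kappa\le d^{1-c}$, (3) is $\widetilde O(\kappa)$, which is polynomially smaller than these three cold-start bounds.
- We do not claim optimality among all algorithms. The method of [16] is faster when $\kappa\gg d$, and the recursive constructions of [12], [19] use $d^{o(1)}$ queries when $\kappa$ is fixed.

The guarantee implies accuracy in the Wasserstein and covariance metrics studied in [1].

*Proposition 1:* Let $\Sigma_k,\Sigma$ be the covariances of $X_k$ and $\nu$. For $k\ge N$ we have $\sqrt\alpha\,W_2(\mathrm{law}(X_k),\nu)\le\sqrt2\epsilon$ and $\alpha|\Sigma_k-\Sigma|\le5\epsilon$.

*Proof:* The first claim is Talagrand's inequality. Write $X_k=X+E$ in an optimal coupling with $X\sim\nu$. Since $\Sigma\preceq\mathbb I/\alpha$, we have $|\mathrm{Cov}(X,E)|\le\|E\|_2/\sqrt\alpha$. Hence $\alpha|\Sigma_k-\Sigma|\le2\sqrt2\epsilon+2\epsilon^2$. ∎

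### B. The smoothed potential

Until the end of Section III, the parameters are those of Theorem 1, and

$$\delta=\eta^4d.$$

The symbols $\lesssim$ and $O(\cdot)$ hide universal powers of $m$. Matrix remainders are in operator norm. By the hypothesis on $\eta$, each of the finitely many factors $O(\eta/\gamma)$ below may be assumed small.

We use the Poincaré inequality and the following standard facts [20], [21]. Here $\pi\propto e^{-F}$ is $\alpha$-strongly log-concave and $\mathrm{FI}(\lambda)=\mathbb E_\lambda|\nabla\log(\lambda/\pi)|^2$.

- **(S1)** $\alpha W_2^2(\lambda,\pi)\le2\,\mathrm{KL}(\lambda\|\pi)\le\mathrm{FI}(\lambda)/\alpha$.
- **(S2)** $\mathrm{KL}(\lambda\|\pi)\le\mathrm{KL}(\lambda'\|\pi)+W_2(\lambda,\lambda')\sqrt{\mathrm{FI}(\lambda)}$.
- **(S3)** Some coupling of $X\sim\pi$ and $X'\sim\lambda$ satisfies $\mathbb E[F(X')-F(X)-\nabla F(X)\cdot(X'-X)]\le\mathrm{KL}(\lambda\|\pi)$ [22].
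- **(S4)** The optimal map from a density $\lambda$ to a density $\lambda'$ is $\nabla\varphi$ with $\varphi$ convex. Almost everywhere, $\lambda=\lambda'(\nabla\varphi)\det\nabla^2\varphi$, with the Alexandrov Hessian.
- **(S5)** For a random absolutely continuous path with square-integrable speed, $W_2(\mathrm{law}X(t),\mathrm{law}X(t'))\le\int_t^{t'}\|\mathbb E[\dot X(s)\mid X(s)]\|_2\,ds$.

Let $f_u=f*\mathcal N(0,u\mathbb I)$ and $\nu_u\propto e^{-f_u}$. Each $f_u$ has the same Hessian bounds as $f$. From now on,

$$F=f_{\sigma^2},\qquad\pi=\nu_{\sigma^2},\qquad F^t=f_{\sigma^2+t^2}.$$

Bessel's inequality for the Hermite expansion of $\xi\mapsto\nabla^2f(x+\sigma\xi)a$ gives

$$|\nabla^{k+2}F[a]|\le\Lambda_k|a|,\qquad\Lambda_k=\sqrt{k!}\,\sigma^{-k},\qquad k\ge0,\tag{4}$$

where $[a]$ denotes contraction of one index with the vector $a$.

*Lemma 1:* For any law $\lambda$ with $h_u=\mathrm{KL}(\lambda\|\nu_u)$ finite,

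$$\mathbb E_\lambda|\nabla f_u|^2\le2d+4h_u,\qquad|\sqrt{h_u}-\sqrt{h_{u'}}|\le C|u-u'|\sqrt d.\tag{5}$$

For $|t|\le(m+1)\eta$ there are constants $a_t,b_t$, independent of $\lambda$, such that with $h=\mathrm{KL}(\lambda\|\pi)$,

$$|\mathbb E_\lambda(F^t-F)-a_t|\lesssim\sqrt{\delta h}+\delta,\tag{6a}$$

$$\eta^2\big|\mathbb E_\lambda|\nabla F^t|^2-b_t\big|\lesssim\sqrt{\delta h}+\eta^2h+\delta.\tag{6b}$$

*Proof:* The Bregman divergence of a convex $1$-smooth function is at least half the squared difference of its gradients. So (S3) and integration by parts give

$$\big|\|\nabla f_u\|_{L^2(\lambda)}-\|\nabla f_u\|_{L^2(\nu_u)}\big|\le\sqrt{2h_u},\qquad\mathbb E_{\nu_u}|\nabla f_u|^2=\mathbb E_{\nu_u}\Delta f_u\le d.\tag{7}$$

This proves the first part of (5).

Next, $2\partial_uh_u=\mathbb E_\lambda\Delta f_u-\mathbb E_{\nu_u}\Delta f_u$. We claim that its absolute value is at most $C\sqrt{dh_u}$. This is clear if $h_u\ge d/4$. Otherwise push $\lambda$ forward by $x\mapsto x+t\nabla f_u(x)$ with $|t|\le1/2$. The new relative entropy is nonnegative, so

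$$0\le h_u+t\,\mathbb E_\lambda(|\nabla f_u|^2-\Delta f_u)+t^2(d+\mathbb E_\lambda|\nabla f_u|^2).$$

Taking $t=\pm\sqrt{h_u/d}$ and using (7) proves the claim. Integration in $u$ completes (5).

Finally, $\mathbb E_\lambda(F^t-F)$ equals $h_{\sigma^2+t^2}-h_{\sigma^2}$ plus a constant. Thus (5) gives (6a), and (5) with (7) gives (6b). ∎

### C. Propagation of the score

Let $H(x,v)=F(x)+|v|^2/2$ and $\Pi\propto e^{-H}$, and put $\bar\nabla=(\eta\nabla_x,\nabla_v)$. For a phase-space law $\mu$, define its score $s=(s_x,s_v)=\bar\nabla\log(\mu/\Pi)$ and

$$K=\mathrm{KL}(\mu\|\Pi),\qquad I=\mathbb E_\mu|s_v|^2,\qquad J=\mathbb E_\mu|s|^2 .$$

A subscript $k$ refers to the law of $(X_k,V_k)$.

All phase-space laws below have positive $C^1$ densities and sub-Gaussian tails. Their scores are square integrable by Lemma 2, which justifies the integrations by parts. For instance, $\mathbb E|v|^2=d+\mathbb E\,v\cdot s_v$ and $\mathbb E|\nabla F|^2=\mathbb E\Delta F+\mathbb E\nabla F\cdot s_x/\eta$. With $r(x,v)=|v|+\eta|\nabla F(x)|$, these give

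$$\mathbb E|v|^2\le2d+I,\qquad\eta^2\mathbb E|\nabla F|^2\le2\eta^2d+J,\qquad\mathbb Er^2\le C(d+J).\tag{8}$$

Applying (S1) conditionally on $x$ yields a standard Gaussian $\zeta$, independent of $x$, with

$$\mathbb E|v-\zeta|^2\le\min\{2K,I\}.\tag{9}$$

*Lemma 2:* Let $(x,v)\sim\mu$, $|t|,|b|\le\eta$ and $|a|\le\eta^2$. Let $\mu'$ be the law of $\Phi(x,v)=(x+tv-ag,\ v-tg)$, where either

(i) $g=\nabla F(x+bv)$, or

(ii) $g=\nabla f(x+bv+\sigma\xi)$ with independent $\xi\sim\mathcal N(0,\mathbb I)$, and $t^2=a+tb$.

Then $J(\mu')\lesssim J(\mu)+\delta$. Moreover, for a universal $C_1\ge1$,

$$J_{k+1}\le C_1(I_k+I_{k+1})+J_k/8+O(\delta).\tag{10}$$

*Proof:* Fix $\xi$ and use the coordinates $(x/\eta,v)$. The Jacobian of $\Phi$ is $S+O(\eta^2)$, where

$$S=\begin{pmatrix}\mathbb I&(t/\eta)\mathbb I\\0&\mathbb I\end{pmatrix},$$

so $\Phi$ is a diffeomorphism. The score $s'_\xi$ of the image law satisfies

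$$(\nabla\Phi)^T(s'_\xi\circ\Phi)=s+\bar\nabla(H\circ\Phi-H)-\bar\nabla\log\det\nabla\Phi .$$

In case (ii) the determinant is $1$. In case (i) it is $\det(\mathbb I+(t^2-a-tb)\nabla^2F(x+bv))$, and (4) shows that the last term is $O(\eta^2\sqrt d)$.

Write $(x',v')=\Phi(x,v)$. Then

$$S^T\bar\nabla H(x',v')-\bar\nabla H(x,v)=\big(\eta(\nabla F(x')-\nabla F(x)),\ t(\nabla F(x')-g)\big).$$

Hence the middle term is $O(\eta^2r+\eta|g-\nabla F(x)|)$. Also $\|g-\nabla F(x)\|_2\le\eta\|v\|_2+\sigma\sqrt d$. By (8),

$$\|S^T(s'_\xi\circ\Phi)-s\|_2\lesssim\eta^2\sqrt{d+J(\mu)}.$$

The score $s'$ of $\mu'$ is the conditional expectation of $s'_\xi$ given $(x',v')$. This proves the first claim.

One step of (1), before friction, is case (ii) with $(t,a,b)=(\eta,\eta^2/2,\eta/2)$. The velocity component of the last estimate gives

$$\|s'_x+s'_v\|_2\le\sqrt{I_k}+O(\eta^2\sqrt{d+J_k}).$$

The friction step is an Ornstein–Uhlenbeck flow in $v$. By its commutation rule, the new score $s''$ is the conditional expectation of $(s'_x,\rho s'_v)$. Thus $\|s''_x\|_2\le\|s'_x+s'_v\|_2+\rho^{-1}\sqrt{I_{k+1}}$, and (10) follows. ∎

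## III. Lyapunov analysis

In this section we construct a Lyapunov function that decreases by about $\gamma\eta J_k$ per step. We then show that time averages of $J_k$ control $K_k$.

### A. A modified energy

We use the central difference coefficients

$$c_0=0,\qquad c_j=\frac{(-1)^{j+1}(m!)^2}{j\,(m-j)!\,(m+j)!}\quad(1\le|j|\le m).$$

They satisfy $c_{-j}=-c_j$, $|jc_j|\le1$, and $\sum_jc_jq(j)=q'(0)$ for polynomials $q$ of degree at most $2m$.

Let $\Phi$ now be the leapfrog map for $F$, that is, case (i) with $(t,a,b)=(\eta,\eta^2/2,\eta/2)$. For an arbitrary point $(x,v)$ and $j\in\mathbb Z$, put

$$(x_j,v_j)=\Phi^j(x,v),\qquad y_j=x_j+\tfrac\eta2v_j,\qquad g_j=\nabla F(y_j).$$

Then $v_{j+1}=v_j-\eta g_j$ and $y_{j+1}=y_j+\eta v_{j+1}$. With $t_j=(j+\frac12)\eta$, it follows for $|j|\le m$ that

$$y_j=x+t_jv-\eta^2\sum_{|l|\le m}a_{jl}g_l,\qquad0\le a_{jl}\le m.\tag{11}$$

Since $m\eta$ is small, we may take maxima over $j$ in (11) and in its first two derivatives, and absorb the sum. Using (4) for the second derivative, we obtain

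$$
\begin{gathered}
|y_j-x|+|g_j-\nabla F(x)|\lesssim\eta r,\qquad\eta|g_j|\lesssim r,\\
\bar\nabla y_j=(\eta\mathbb I,\ t_j\mathbb I)+O(\eta^3),\\
|\bar\nabla^2(a\cdot y_j)|\lesssim\eta^3|a|,\qquad|\bar\nabla^2(a\cdot g_j)|\lesssim\eta|a|
\end{gathered}\tag{12}
$$

for every fixed vector $a$.

*Lemma 3:* There is a function $\widetilde H=H+\Psi$ such that

$$\widetilde H\circ\Phi-\widetilde H=R:=\sum_{|j|\le m}c_j\big(F(y_j)-g_0\cdot y_j\big),\tag{13}$$

$$|\nabla_v\Psi|\lesssim\eta^2r,\qquad\big|\bar\nabla^2(\widetilde H-|v|^2/2)\big|\lesssim\eta^2(\sqrt d+r),\tag{14}$$

and $|\mathbb E_\mu\Psi|\le K(\mu)/2+O(\delta)$ for every $\mu$.

*Proof:* For $j\ge1$, polarization gives

$$
\begin{aligned}
-g_0\cdot(y_j-y_{-j})&=(v_1-v_0)\cdot\sum_{i=1-j}^jv_i\\
&=j(|v_1|^2-|v_0|^2)+\frac12\sum_{i=1-j}^j(P_i-P_i\circ\Phi^{1-i}),
\end{aligned}
$$

where $P_i=|v_i-v_0|^2$. Each $P_i-P_i\circ\Phi^{1-i}$ equals $Q\circ\Phi-Q$, where $Q$ is, up to sign, a sum of $|i-1|$ shifts of $P_i$. These shifts are $\eta^2$ times squared sums of vectors $g_l$ with $|l|\le m$.

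Since $\sum_{j\ge1}jc_j=1/2$, identity (13) holds with

$$\widetilde H=\frac{|v|^2}2+\sum_iw_iF(y_i)+\eta^2\sum_{i,l}q_{il}\,g_i\cdot g_l+\text{const},$$

where $\sum_iw_iF(y_i)=\sum_{j=1}^mc_j\sum_{i=-j}^{j-1}F(y_i)$. All coefficients are $O(1)$, and

$$\sum_iw_i=1,\qquad\sum_iw_it_i=0 .$$

The chain rule, (12) and the last identity give (14).

For the expectation, put $\bar r=|v|+|\nabla F(x)|$. By (5) and (9), $\mathbb E\bar r^2\le C(d+K)$. Let $\hat g_i=\nabla F(x+t_iv)$. Equation (11) gives

$$
\begin{gathered}
F(y_i)=F(x+t_iv)-\eta^2\sum_la_{il}\,\hat g_i\cdot g_l+O(\eta^4\bar r^2),\\
g_l=\hat g_l+O(\eta^2\bar r),\qquad2\hat g_i\cdot\hat g_l=|\hat g_i|^2+|\hat g_l|^2+O(\eta^2\bar r^2).
\end{gathered}
$$

Hence $\Psi=\Psi_0+O(\eta^4\bar r^2)+\text{const}$, where, for some $q_i=O(1)$,

$$\Psi_0=\sum_iw_i\big(F(x+t_iv)-F(x)\big)+\eta^2\sum_iq_i|\hat g_i|^2 .$$

We have $|\nabla_v\Psi_0|\lesssim\eta^2\bar r$. Replacing $v$ by the Gaussian $\zeta$ of (9) therefore changes $\mathbb E\Psi_0$ by $O(\eta^2\sqrt{(d+K)K})$. Moreover,

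$$\mathbb E_\zeta\Psi_0(x,\zeta)=\sum_iw_i(F^{t_i}-F)(x)+\eta^2\sum_iq_i|\nabla F^{t_i}(x)|^2+O(\delta).$$

By (6), the constant can be chosen so that $|\mathbb E_\mu\Psi|\lesssim\sqrt{\delta K}+\eta^2K+\delta$. Young's inequality finishes the proof. ∎

The next lemma is the reason for the dither. It shows that high-order time differences of the force are small without a bound on $\nabla^3f$.

*Lemma 4:* Let $(y,p)\sim\mu$, let $y(t)=y+tp-\frac{t^2}2\nabla F(y)$, and put

$$\mathcal E(y,p)=\sum_{|j|\le m}jc_j\nabla F(y(j\eta))-\nabla F(y).$$

Then $\|\mathcal E\|_2\lesssim\eta\sqrt{J(\mu)+\delta}$.

*Proof:* Set $T=m\eta$ and $\Gamma_k(t)=\nabla^{k+1}F(y(t))$. Let $\mathcal M_n$ be the set of signed measures on $[-T,T]$ with total variation at most $1$ that annihilate polynomials of degree less than $n$. Define

$$A_{n,k}=\sup_{\omega\in\mathcal M_n}\Big\|\int\Gamma_k\,d\omega\Big\|_2 .$$

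Then $\|\mathcal E\|_2\le(2m+1)A_{2m,0}$.

Fix $n\ge2$ and $\omega\in\mathcal M_n$, and let $\tilde\omega(t)=\omega((t,T])$. We have $|\tilde\omega|\le1/2$ and $\tilde\omega\,dt\in T\mathcal M_{n-1}$. Put

$$w=\int\Gamma_k\,d\omega=\int\dot\Gamma_k\,\tilde\omega\,dt,\qquad U=\int\Gamma_k\,\tilde\omega\,dt,$$

and $\mathcal LU=\nabla_yU[p]-\nabla_pU[\nabla F(y)]$. Since $\nabla_yy(t)=\mathbb I-\frac{t^2}2\nabla^2F(y)$ and $\nabla_py(t)=t\mathbb I$, (4) gives

$$|w-\mathcal LU|\le T^3\Lambda_k|p|.$$

Substitute $p=s_v-\nabla_p\log\mu$ and $\nabla F=s_x/\eta-\nabla_y\log\mu$, and integrate by parts. The mixed second derivatives of $U$ cancel, leaving

$$
\mathbb E\langle w,\mathcal LU\rangle=\mathbb E\big\langle w,\nabla_yU[s_v]-\nabla_pU[s_x/\eta]\big\rangle+\mathbb E\langle\nabla_pw,\nabla_yU\rangle-\mathbb E\langle\nabla_yw,\nabla_pU\rangle .
$$

By (4), the first term is at most $\|w\|_2\,T\Lambda_k(1+m)\sqrt J$.

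Let $a=A_{n-2,k+1}+T^2\Lambda_k\sqrt d$. Multiplication by $t$ maps $\mathcal M_n$ into $T\mathcal M_{n-1}$, and $|\Gamma_{k+1}|\le\Lambda_k\sqrt d$. Therefore

$$\|\nabla_yw\|_2\le a,\qquad\|\nabla_pw\|_2,\ \|\nabla_yU\|_2\le Ta,\qquad\|\nabla_pU\|_2\le T^2a .$$

Together these give

$$\|w\|_2^2\le2T^2a^2+\|w\|_2\,T\Lambda_k\big((1+m)\sqrt J+T^2\|p\|_2\big).$$

Thus, uniformly in $n$ and $k$,

$$A_{n,k}\le\sqrt2\,TA_{n-2,k+1}+T\Lambda_k\,O(\sqrt{J+\delta}).$$

The choice of $\sigma$ ensures $(\sqrt2T)^k\Lambda_k\le2^{-k}$ for $k\le m$. Iterate $m$ times and use $A_{0,m}\le\Lambda_{m-1}\sqrt d$. This yields $A_{2m,0}\lesssim T2^{-m}\sqrt d+T\sqrt{J+\delta}$. Since $2^{-m}\le\eta^2$, the lemma follows. ∎

### B. Dissipation

*Lemma 5:* There is a sequence $L_k$ with $K_k/2\le L_k\le2K_k+J_k+O(\delta)$ and

$$L_{k+1}\le L_k-c\gamma\eta J_k+O(\gamma\eta\delta).\tag{15}$$

*Proof:* Let $\widetilde K(\mu)=K(\mu)+\mathbb E_\mu\Psi$, which is $\mathbb E_\mu(\log\mu+\widetilde H)$ up to a constant. Put

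$$y=X_k+\tfrac\eta2V_k,\qquad p=V_k-\tfrac\eta2\nabla F(y),\qquad Z=G_k-\nabla F(y).$$

Let $\mu'$ be the law of $(y,p)$ and let $B=J_k+\delta$. Lemma 2 gives $J(\mu')\lesssim B$. By (8), $\eta^2\|r(y,p)\|_2\lesssim\sqrt B$.

Define $\Xi(y,p)=(y+\frac\eta2w,\ w)$ with $w=p-\frac\eta2\nabla F(y)$. Then $\Phi(X_k,V_k)=\Xi(y,p)$, and the state of (1) just before friction is $\Xi(y,p-\eta Z)$. Both $\Phi$ and $\Xi$ preserve volume. We follow $\widetilde K$ through three stages.

*1) Leapfrog step.* By (13), applying $\Phi$ changes $\widetilde K$ by $\mathbb ER$. In the coordinates $(y,p)$,

$$y_0=y,\qquad y_{\pm1}=y\pm\eta p-\tfrac{\eta^2}2g_0,\qquad y_{j+1}-2y_j+y_{j-1}=-\eta^2g_j .$$

Changing the sign of $p$ exchanges $y_j$ and $y_{-j}$, so $R$ is odd in $p$. The same recursion gives $y_j=y(j\eta)+O(\eta^3r)$ and $\nabla_py_j=j\eta\mathbb I+O(\eta^3)$. Consequently,

$$\nabla_pR=\sum_jc_j(\nabla_py_j)^T(g_j-g_0)=\eta\mathcal E+O(\eta^4r).$$

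Couple $p$ to $\zeta$ as in (9). Oddness gives $\mathbb ER(y,\zeta)=0$. Since $\mathcal E$ is $O(\eta)$-Lipschitz in $p$, Lemma 4 yields

$$|\mathbb ER|\lesssim\|p-\zeta\|_2\big(\eta\|\mathcal E\|_2+\eta^2\|p-\zeta\|_2+\eta^4\|r\|_2\big)\lesssim\eta^2B .$$

*2) Dither noise.* Given $y$, the vector $Z$ is a centered $\sigma$-Lipschitz function of $\xi_k$ and is independent of $p$. In particular, $\|Z\|_2\le\sigma\sqrt d$.

Write $\widetilde H\circ\Xi=|p|^2/2+\chi(y,p)$. Since $\Xi$ is affine in $p$, (14) gives $|\nabla_p^2\chi|\lesssim\eta^2(\sqrt d+r)$. For $\theta\in[0,1]$, let $p_\theta=p-\theta\eta Z$ and let $s_\theta$ be the velocity score of $(y,p_\theta)$. The continuity equation gives

$$\frac d{d\theta}\widetilde K\big(\mathrm{law}\,\Xi(y,p_\theta)\big)=-\eta\,\mathbb E\big[Z\cdot(s_\theta+\nabla_p\chi)(y,p_\theta)\big].$$

Because $Z$ is centered, the Poincaré inequality in $\xi_k$ bounds the $\chi$ term by

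$$\eta\cdot\sigma\sqrt d\cdot\eta\sigma\,\|\nabla_p^2\chi(y,p_\theta)\|_2\lesssim\eta^2B .$$

For the other term, $s_\theta=\mathbb E[s_0(y,p)-\theta\eta Z\mid y,p_\theta]$, so $\|s_\theta\|_2\lesssim\sqrt B$. Given $(y,p_\theta)$, the density of $\xi_k$ relative to the standard Gaussian is proportional to $\mu'(y,p_\theta+\theta\eta Z)$. Its logarithmic gradient has norm at most $\eta\sigma|\nabla_p\log\mu'(y,p)|$. By (S1) and the Lipschitz bound on $Z$,

$$\|\mathbb E[Z\mid y,p_\theta]\|_2\le\eta\sigma^2\|s_0-p\|_2\lesssim\eta\sqrt B .$$

This stage therefore also changes $\widetilde K$ by $O(\eta^2B)$.

*3) Friction.* This is the Ornstein–Uhlenbeck flow in $v$ for time $\gamma\eta$. Along it,

$$\dot{\widetilde K}=-\mathbb E[(s_v+\nabla_v\Psi)\cdot s_v]\le-\tfrac12I+\tfrac12\mathbb E|\nabla_v\Psi|^2 .$$

The position marginal does not change, so (8) and (14) give $\mathbb E|\nabla_v\Psi|^2\lesssim\delta+\eta^4(I+J_{k+1})$. Also $I$ is nonincreasing along the flow and ends at $I_{k+1}$.

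Adding the three stages and using $\eta\le\gamma$ gives

$$\widetilde K_{k+1}\le\widetilde K_k-\tfrac14\gamma\eta I_{k+1}+O\big(\eta^2(J_k+J_{k+1})+\gamma\eta\delta\big).$$

Let $c_*=1/(16C_1)$ and

$$L_k=\widetilde K_k+\gamma\eta(I_k/8+c_*J_k)+m^{C_2}\delta .$$

For a large universal $C_2$, Lemma 3 gives the stated two-sided bound on $L_k$. The coefficient $O(\eta^2)$ above is at most $c_*\gamma\eta/4$, because $\eta/\gamma$ is small. Hence

$$L_{k+1}-L_k\le-\tfrac18\gamma\eta(I_k+I_{k+1})+c_*\gamma\eta\big(2J_{k+1}-\tfrac34J_k\big)+O(\gamma\eta\delta).$$

Inserting (10) proves (15) with $c=c_*/2$. ∎

### C. Observability

Let $j_*$ be the least integer with $2^{j_*}\eta\ge1/\gamma$, so that $j_*\le m+1$.

*Lemma 6:* For every $k$,

$$K_k\lesssim\sum_{j=0}^{j_*}\Big[\delta+2^{-j}\sum_{i=k}^{k+2^j-1}J_i+\Big(\delta\,2^{-j}\sum_{i=k}^{k+2^j-1}K_i\Big)^{1/2}\Big].\tag{16}$$

*Proof:* Write $\mathrm{KL}(\cdot)$ for $\mathrm{KL}(\cdot\|\pi)$.

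*1) Interpolation.* For $t=i\eta+\tau$ with $0\le\tau<\eta$, set

$$Y(t)=X_i+\tfrac\eta2V_i,\qquad B(t)=J_i+\delta,\qquad K(t)=K_i .$$

Starting from $(X_i,V_i)$, solve $\dot X=V$ and $\dot V=-\nabla F(Y)$. At $\tau=\eta/2$, let $V$ jump by $-\eta(G_i-\nabla F(Y))$. The path ends at $(X_{i+1},V_i-\eta G_i)$, so $X(t)$ is continuous.

Before the jump, $(X(t),V(t))$ is the image of the starting point under a map of type (i) in Lemma 2, with parameters $(\tau,\tau^2/2,\eta/2)$. After the jump, it is the image of the endpoint under such a map, with parameters $(\tau-\eta,(\tau-\eta)^2/2,-\eta/2)$. In both cases its law has $J\lesssim B(t)$.

Let $\lambda_t=\mathrm{law}\,X(t)$. By (9), $\|\mathbb E[V(t)\mid X(t)]\|_2^2\lesssim B(t)$. Marginalization gives $\eta^2\mathrm{FI}(\lambda_t)\lesssim B(t)$. Hence (S5) and (S2) imply

$$W_2(\lambda_t,\lambda_{t'})\lesssim\int_t^{t'}\sqrt B,\qquad\mathrm{KL}(\lambda_t)\le K(t)+O(B(t)).\tag{17}$$

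*2) One time scale.* For $T\ge\eta$, let $\langle\cdot\rangle_T$ denote the average over $[k\eta,k\eta+T]$. On this interval put $\phi(t)=s^2(1-s)^2$, where $s=(t-k\eta)/T$. Let $\theta$ be an independent random time with density proportional to $\phi(t)e^{-\gamma\tau}$. This density is at most $C/T$. Let $\bar\lambda_T=\mathrm{law}\,X(\theta)$. We claim that for every $\lambda$ of finite relative entropy,

$$
\begin{aligned}
\mathrm{KL}(\bar\lambda_T)-\mathrm{KL}(\lambda)\lesssim{}&\langle B\rangle_T+(T^{-1}+\gamma)\langle B\rangle_T^{1/2}\,W_2(\bar\lambda_T,\lambda)\\
&+\sqrt{\delta(\langle K\rangle_T+\mathrm{KL}(\lambda))}.
\end{aligned}\tag{18}
$$

Let $\nabla\varphi$ be the optimal map from $\bar\lambda_T$ to $\lambda$. Put $X'=\nabla\varphi(X)$, $U=X-X'$ and $M=\nabla^2\varphi(X)$. Between jumps, $t\mapsto\varphi(X(t))$ is semiconvex. Each $X(t)$ has a density, so almost surely, in the sense of measures,

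$$d(V\cdot U)\le\big[V^T(\mathbb I-M)V-\nabla F(Y)\cdot U\big]dt .$$

The jumps of $e^{-\gamma\tau}V\cdot U$ have conditional mean zero, both at midpoints and at grid times. Multiplying by $\phi e^{-\gamma\tau}$ and integrating gives, with all variables evaluated at time $\theta$,

$$\mathbb E\big[\nabla F(Y)\cdot U-V^T(\mathbb I-M)V\big]\le\mathbb E\big[(\phi'/\phi-\gamma)V\cdot U\big].\tag{19}$$

To ensure integrability of the jumps, first replace $\varphi$ by the Lipschitz convex function $\inf_z\{\varphi(z)+n|\cdot-z|\}$. Its gradient is dominated by $|\nabla\varphi|$, and it equals $\varphi$ on any given ball for large $n$. Then let $n\to\infty$, using Fatou's lemma for $V^TMV$ and dominated convergence elsewhere.

We estimate the three terms of (19). Since $(\phi')^2/\phi\le4/T^2$, conditioning on $(\theta,X)$ and applying Cauchy–Schwarz bound the right side by the second term on the right of (18).

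Next, apply the Gibbs variational inequality to $v\mapsto\frac12v^T(\mathbb I-M)v$, conditionally on $(\theta,X)$. By (S1), the relative entropy of the conditional law of $V$ with respect to $\mathcal N(0,\mathbb I)$ has expectation $O(\langle B\rangle_T)$. Thus

$$\mathbb E\,V^T(\mathbb I-M)V\le-\mathbb E\log\det M+O(\langle B\rangle_T).\tag{20}$$

For the force term, let $b=\eta/2-\tau$. On both halves of a step, $|Y-X-bV|\le\eta^2|\nabla F(Y)|$. By (8) and (9), there is a standard Gaussian $\zeta$, independent of $(\theta,X)$, with $\mathbb E|Y-X-b\zeta|^2\lesssim\langle B\rangle_T$. Convexity and smoothness give

$$\nabla F(Y)\cdot U\ge F(X+b\zeta)-F(X'+b\zeta)-\tfrac12|Y-X-b\zeta|^2 .$$

The first two terms have expectation $\mathbb E[F^b(X)-F^b(X')]$.

We replace $F^b$ by $F$ using (6a) conditionally on $\theta$; the constants $a_b$ cancel. By (17), $\mathbb E\,\mathrm{KL}(\lambda_\theta)\lesssim\langle K+B\rangle_T$. The mutual information of $\theta$ and $X'$ is at most that of $\theta$ and $X$, which is at most $\mathbb E\,\mathrm{KL}(\lambda_\theta)$. Hence

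$$\mathbb E\,\mathrm{KL}(\mathrm{law}(X'\mid\theta))\le\mathrm{KL}(\lambda)+\mathbb E\,\mathrm{KL}(\lambda_\theta).$$

Since $\delta\le B$, we obtain

$$\mathbb E\nabla F(Y)\cdot U\ge\mathbb E[F(X)-F(X')]-O\Big(\langle B\rangle_T+\sqrt{\delta(\langle K\rangle_T+\mathrm{KL}(\lambda))}\Big).\tag{21}$$

By (S4), $\mathbb E[F(X)-F(X')+\log\det M]=\mathrm{KL}(\bar\lambda_T)-\mathrm{KL}(\lambda)$. So (19)–(21) prove (18).

*3) Summing the scales.* By (S1), (S2) and (17),

$$K_k\le\mathrm{KL}(\lambda_{k\eta})+I_k/2\le\mathrm{KL}(\bar\lambda_\eta)+O(J_k+\delta).$$

For $T=2^j\eta$ with $j<j_*$, take $\lambda=\bar\lambda_{2T}$ in (18). Here $\gamma\le1/T$. Convexity and (17) give $W_2(\bar\lambda_T,\bar\lambda_{2T})\lesssim T\langle B\rangle_{2T}^{1/2}$ and $\mathrm{KL}(\bar\lambda_{2T})\lesssim\langle K+B\rangle_{2T}$. Therefore

$$\mathrm{KL}(\bar\lambda_T)-\mathrm{KL}(\bar\lambda_{2T})\lesssim\langle B\rangle_{2T}+\sqrt{\delta\langle K\rangle_{2T}} .$$

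For $T=2^{j_*}\eta$, take $\lambda=\pi$. Now $1/T\le\gamma=\sqrt\alpha$, so (S1) and Young's inequality give $\mathrm{KL}(\bar\lambda_T)\lesssim\langle B\rangle_T+\sqrt{\delta\langle K\rangle_T}$. Summing these estimates proves (16). ∎

*Proof of Theorem 1:* Let $n\ge2^{j_*}$. By (15) and $L_i\ge0$, there is $\delta'\lesssim\gamma\eta n\delta$ such that

$$\max_{i\le2n}L_i\le L_0+\delta',\qquad c\gamma\eta\sum_{i<2n}J_i\le L_0+\delta',\qquad L_n\le\frac1n\sum_{k<n}L_k+\delta'.$$

Average (16) over $k<n$ and use the two-sided bound of Lemma 5. This gives

$$\frac1n\sum_{k<n}L_k\lesssim\frac{L_0+\delta'}{\gamma\eta n}+\delta+\sqrt{\delta(L_0+\delta')}.$$

Choose $n=\lceil m^{C_3}/(\gamma\eta)\rceil$ with $C_3$ a large universal constant. Then $\delta'\lesssim\delta$, and Young's inequality gives $L_n\le L_0/2+O(\delta)$. The same argument applies from any starting index, so

$$K_k\le2L_k\le4\cdot2^{-k/n}L_0+O(\delta).$$

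The quadratic bounds on $f$ give $\mathrm{KL}(\mathcal N(x_0,\mathbb I)\|\nu)\le\frac12|x_0-x^*|^2+\frac d2\log\kappa$. Direct computation gives $J_0\le CD$. By (5), $L_0\le CD+O(\delta)$.

A second use of (5) gives $\mathrm{KL}(\mathrm{law}(X_k)\|\nu)\le2K_k+C\sigma^4d$. This proves (2). The stated stepsize then gives $N=\widetilde O(\sqrt\kappa/\eta)$, which is (3). ∎

## IV. Limits of parameter tuning

In this section we show that the rate in Theorem 1 cannot be improved by choosing other parameters in (1). The term $\sqrt\kappa\,d^{1/4}/\sqrt\epsilon$ comes from Gaussian targets, through Lyapunov equations as in [1]. The term $\kappa$ comes from a reduction to the heavy-ball method, an idea used for standard splittings in [8].

We need the following theorem of Goujaud, Taylor and Dieuleveut [23]. Fix any stepsize and momentum for the heavy-ball method. Either its worst-case asymptotic rate on $\alpha$-strongly convex, $1$-smooth quadratics is at least $1-C/\kappa$, or it fails to converge from some initialization on some $\alpha$-strongly convex, $1$-smooth function on $\mathbb R^2$.

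**Theorem 2 (Lower bound for every tuning of dithered KLMC)** *Let $d,\kappa\ge2$, $\epsilon\in(0,1]$, $\eta,\gamma>0$ and $\sigma\ge0$. Suppose that $A<\infty$ and $N\ge1$ satisfy*

$$\mathrm{KL}(\mathrm{law}(X_k)\|\nu)\le ADe^{-k/N}+\epsilon^2\tag{22}$$

*for all $k$ and all $f,x_0,v_0$ in Assumption 1. Then $N\ge c(\kappa+\sqrt\kappa\,d^{1/4}/\sqrt\epsilon)$.*

*Proof:* Take $x^*=0$. Apply (22) to the potential $n^2f(\cdot/n)$ with initial means $(nx_0,nv_0)$. As $n\to\infty$, $(X_k,V_k)/n$ converges in $L^2$ to the iterates $(x_k,v_k)$ of (1) for $f$ without noise. By (S1),

$$\alpha|x_k|^2\le2Ae^{-k/N}(|x_0|^2+|v_0|^2).\tag{23}$$

By mollification, (23) also holds without the $C^2$ assumption.

For $f=\ell|x|^2/2$ with $\ell\in[\alpha,1]$, put $a=\eta^2\ell/2$. Each coordinate of (1) has state matrix and characteristic polynomial

$$A_d=\begin{pmatrix}1-a&\eta(1-a/2)\\-\rho\eta\ell&\rho(1-a)\end{pmatrix},\qquad P(z)=z^2-(1+\rho)(1-a)z+\rho .$$

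Inequality (23) excludes $a=2$, so the state is observable from the position. Hence the spectral radius of $A_d$ is at most $e^{-1/(2N)}\le1-1/(4N)$, and $a<2$. At $\ell=\alpha$ this gives

$$(4N)^{-2}\le P(1)\le\eta^2\alpha.\tag{24}$$

Without dither, $\mathrm{diag}((1-a/2)/\ell,\,1)$ solves the Lyapunov equation for the stationary covariance. The dither reaches the position through the transfer function $-\sigma a(z+\rho)/P(z)$. Adding its squared $H_2$ norm shows that the stationary position variance is $(1+b(\ell))/\ell$, where

$$b(\ell)=-\frac{\eta^2\ell}4+\frac{\sigma^2\eta^2\ell^2}{2(1-\rho^2)}\Big(2\rho+\frac{(1-\rho)^2}{2-a}\Big).$$

The bracket increases with $\ell$, so $b(1)-4b(1/2)\ge\eta^2/4$. Letting $k\to\infty$ in (22) gives $\frac d2(b-\log(1+b))\le\epsilon^2$, and hence $|b(\ell)|\le C\epsilon/\sqrt d$. Thus $\eta^2\le C\epsilon/\sqrt d$. With (24), we obtain $N\ge c\sqrt\kappa\,d^{1/4}/\sqrt\epsilon$.

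For general $f$, the noiseless midpoints $y_k=x_k+\frac\eta2v_k$ obey

$$y_{k+1}=y_k+\rho(y_k-y_{k-1})-\tfrac{(1+\rho)\eta^2}2\nabla f(y_k),\qquad x_k=\frac{y_k+\rho y_{k-1}}{1+\rho}.$$

This is the heavy-ball method, and every pair $(y_{-1},y_0)$ arises from some $(x_0,v_0)$. Since $\rho<1$, (23) forces $y_k\to0$. A two-dimensional example extends to $\mathbb R^d$ by adding a quadratic, so the second alternative of [23] is excluded. On quadratics the heavy-ball characteristic polynomial is $P$. The first alternative therefore gives $1-C/\kappa\le1-1/(4N)$, that is, $N\ge c\kappa$. ∎

## V. Conclusion

Evaluating the gradient at a dithered midpoint lowers the complexity of kinetic Langevin Monte Carlo from $\widetilde O(\kappa\sqrt d/\epsilon)$ to $\widetilde O(\kappa+\sqrt\kappa\,d^{1/4}/\sqrt\epsilon)$ for all smooth strongly log-concave targets. Up to logarithms, this is the best exponential rate that recursion (1) can guarantee uniformly over targets and starting points. The proof uses the dither in an essential way, and we do not know whether the same bound holds with $\sigma=0$.
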